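# On the number of incumbents in non-convex Nash equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many unilateral deviations are needed to rule out all points at distance at least $\tau$ from the $\varepsilon$-Nash equilibria of a box-constrained game. For one-dimensional strategy sets and analytic, possibly non-convex objective functions, we determine all possible orders of growth of this number as $\tau\to0$ with $\varepsilon$ fixed. They involve roots and iterated logarithms, and each is attained by a polynomial game with $\varepsilon=0$. For $\varepsilon=0$ and analytic games of any dimension whose equilibria are all regular, exactly three orders occur: $1$, $\log\log(1/\tau)$ and $\log(1/\tau)$.

## 1 Introduction

In a Nash equilibrium problem [13], each player $\nu=1,\dots,N$ picks a point $x^\nu$ in a box $\Omega_\nu\subset\mathbb R^{n_\nu}$ in order to minimize a continuous function $\theta_\nu(x^\nu,x^{-\nu})$, which also depends on the rivals' choices $x^{-\nu}$. Let $\Omega=\Omega_1\times\dots\times\Omega_N$. For $\varepsilon\ge0$, the set $E_\varepsilon$ of $\varepsilon$-Nash equilibria consists of those $x\in\Omega$ at which no player can gain more than $\varepsilon$ by deviating alone.

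Kirst, Schwarze and Stein [12] enclose such sets by a spatial branch-and-bound method. They identify the incumbent as the main obstacle. In global optimization, one optimal point beats every non-optimal point. In a game, a profitable deviation depends on what the rivals do, so one incumbent has to be replaced by a list. This raises the question of how long the list has to be.

We denote by $I(\tau)$ the least number of deviations such that, at every point at distance at least $\tau$ from $E_\varepsilon$, one of them gains more than $\varepsilon$. Put $L=L_1=\log(1/\tau)$ and $L_{k+1}=\log L_k$. Suppose that the strategy sets are intervals, the objective functions are analytic, and $E_\varepsilon\ne\Omega$. Our main result is that $I(\tau)$ then agrees, up to constant factors, with one of the functions

$$1,\qquad L_2,\qquad L_1^{1/h},\qquad (L_1/L_2)^{1/h}\qquad(h=1,2,\dots)\tag{1}$$

or

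$$\tau^{-q_0}L_1^{q_1}\cdots L_s^{q_s}\qquad(s\ge0,\ \ q_k\in\mathbb Q_{\ge0},\ \ q_0>0,\ \ q_1+\dots+q_s\le1).\tag{2}$$

Conversely, each of these functions occurs for a polynomial game with $\varepsilon=0$. No convexity or regularity is assumed. For strategy sets of any dimension we treat $\varepsilon=0$ and regular equilibria. In the analytic case only the orders $1$, $L_2$ and $L_1$ remain.

Finite lists of deviations also drive the cutting plane methods for games in [6, 10]. The second of these builds on the discretization method for semi-infinite programs from [3]. The closest quantitative results that we know come from that area. Still [14] bounds the discretization error in terms of the mesh size. Turan, Jäschke and Kannan [15] optimize the discretization points and bound their number from above by a power of the inverse tolerance. We are not aware of earlier work on the exact order of the shortest list for a given game.

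For one-dimensional strategy sets, our question asks for few points meeting each member of a family of unions of intervals. Such piercing numbers are compared with packing numbers in [11], and their finiteness for definable families is studied in [1]. We reduce to monomials by resolution of singularities and subdivision of Newton polyhedra. This technique is classical for integrals [16], and resolution is used for polylogarithmic covering bounds in [4]. Volumes of subanalytic families only have the orders $\tau^qL^k$ with integer $k$ [5], so the list (1), (2) is of a different kind.

Section 2 defines the incumbent number and relates it to branch-and-bound. Section 3 provides a normal form for families of intervals, from which Section 4 derives the classification. Section 5 deals with regular equilibria, Section 6 gives small examples, and Section 7 lists what remains open.

We write $f\asymp g$ if $f/g$ lies between two positive constants. Constants may depend on the game and on $\varepsilon$, but not on $\tau$, which is always taken sufficiently small. Norms are Euclidean, and $|J|$ is the length of an interval $J$.

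## 2 Preliminaries

We first introduce the quantity under study (Section 2.1) and then the piercing problem to which it will be reduced (Section 2.2).

### 2.1 The notion of an incumbent list

Fix $\varepsilon\ge0$ and assume $E_\varepsilon\ne\Omega$ throughout. Put

$$U_\nu(x)=\{y\in\Omega_\nu\mid\theta_\nu(y,x^{-\nu})<\theta_\nu(x)-\varepsilon\},\qquad K_\tau=\{x\in\Omega\mid\operatorname{dist}(x,E_\varepsilon)\ge\tau\},$$

with $K_\tau=\Omega$ if $E_\varepsilon$ is empty.

**Definition 2.1.** An *incumbent list* consists of finite sets $D_\nu\subseteq\Omega_\nu$, $\nu=1,\dots,N$, and has size $\sum_\nu|D_\nu|$. It *refutes* $x$ if $D_\nu\cap U_\nu(x)\ne\emptyset$ for some $\nu$. The *incumbent number* $I(\tau)$ is the least size of a list which refutes all points of $K_\tau$.

Each list refutes a relatively open set of points. Hence every compact set disjoint from $E_\varepsilon$ is refuted by some list, and $I(\tau)$ is finite.

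Let $\ell_{\theta_\nu}$ and $u_{\theta_\nu}$ be lower and upper bounding procedures on boxes. They are convergent if they tend to $\theta_\nu(x)$ along nested boxes shrinking to $x$. A box $X$ may be discarded if, for some $\nu$ and $y\in\Omega_\nu$,

$$\ell_{\theta_\nu}(X)>u_{\theta_\nu}(X_1\times\dots\times\{y\}\times\dots\times X_N)+\varepsilon.\tag{3}$$

This is the test of [12], with the margin $\varepsilon$ that protects all of $E_\varepsilon$.

**Proposition 2.2.** *Suppose that $\Omega$ is subdivided into boxes, some are discarded by (3), and the others are disjoint from $K_\tau$. Then at least $I(\tau)$ different pairs $(\nu,y)$ have been used. Conversely, with convergent bounding procedures, repeated bisection of all remaining boxes along longest edges reaches such a state with $I(\tau)$ suitable pairs.*

*Proof.* If (3) holds, then $y\in U_\nu(x)$ for all $x\in X$. This gives the first assertion. For the second, test each box against a shortest list. If the state is never reached, König's lemma yields nested undiscarded boxes shrinking to some $x\in K_\tau$. The list contains some $y\in U_\nu(x)$, so (3) eventually holds for these boxes, a contradiction. □

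### 2.2 Subanalytic families of intervals

By subanalytic we mean globally subanalytic. A function which is analytic near $\Omega$ is subanalytic on $\Omega$. We use the following facts from [7].

- Sets defined by first-order formulas from subanalytic data are subanalytic.
- In a subanalytic family of sets, the number of connected components is bounded, and points can be selected subanalytically from the nonempty members.
- A nonnegative subanalytic function of one variable $t$ either vanishes for small $t>0$ or is $\asymp t^q$ with rational $q$.

An *interval family* consists of a bounded subanalytic set $A$, a *level function* $\rho:A\to(0,\infty)$, and nonempty open intervals $J_i(x)=(\alpha_i(x),\beta_i(x))$, $i=1,\dots,d$. The functions $\rho,\alpha_i,\beta_i$ are bounded and subanalytic. A set $D\subset\mathbb R$ *pierces* the member $x\in A$ if it meets at least one $J_i(x)$. The *piercing number* $\pi(\tau)$ is the least size of a nonempty set which pierces all members with $\rho(x)\ge\tau$. We require it to be finite for all $\tau>0$.

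If $A$ is the union of the images of finitely many subanalytic maps with bounded domains, then composition with these maps yields interval families which we call *pieces*. Up to a constant factor, $\pi$ is the largest piercing number of a piece. Of any two functions in (1), (2), one eventually dominates the other, so it will suffice to study pieces. Note also that replacing $\tau$ by a constant multiple does not change the order of these functions.

## 3 Reduction to monomial families

This section shows that every interval family splits into pieces whose relevant features are described by finitely many exponent vectors.

### 3.1 Monomial coordinates

Let $\mathcal O_m$ be the ring of real power series in $t=(t_1,\dots,t_m)$ which converge on a polydisc of radius greater than one.

**Lemma 3.1.** *Let finitely many bounded subanalytic functions $f$ on a bounded subanalytic set $A$ be given. Then $A$ is the union of the images of finitely many subanalytic maps $\varphi:(0,1]^m\to A$, with varying $m$, such that each $f\circ\varphi$ is identically zero or equals $t^cg(t)$, where $c\in\mathbb N_0^m$ and $g\in\mathcal O_m$ has no zero in $[0,1]^m$.*

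*Proof.* Let $\Gamma\subset\mathbb R^k$ be the joint graph of the functions. Hironaka's rectilinearization theorem [2, Theorem 0.2] provides finitely many analytic maps $\Phi:\mathbb R^k\to\mathbb R^k$ and compact sets whose images cover $\Gamma$, such that each $\Phi^{-1}(\Gamma)$ is a union of quadrants. A quadrant prescribes the sign $-$, $0$ or $+$ of each coordinate.

By [2, Corollary 4.9], a nonzero analytic function on $\mathbb R^k$ becomes locally a monomial times a unit after composition with a proper surjective analytic map from a manifold. Apply this to the product of all coordinates and all nonzero components of $\Phi$. Then each factor is locally a monomial times a unit, and the preimage of $\Gamma$ is locally again a union of quadrants. Cover the preimages of the compact sets by finitely many small cubes, and rescale each quadrant of a cube that is mapped into $\Gamma$ to $(0,1]^m$. □

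We identify $t\in(0,1]^m$ with $v\in\mathbb R_+^m$ through $t_j=e^{-v_j}$. For an exponent vector $c$ we write $c(v)=c^\top v$, so that $t^c=e^{-c(v)}$.

### 3.2 Long and short intervals

We compare the length of an interval with its distance from a base point.

**Definition 3.2.** An interval family on $(0,1]^m$ is *monomial* if $\rho\asymp t^a$ with $a\in\mathbb N_0^m$, and if each $J_i$ has a base point $p_i\in\mathbb R$ and exponents $\delta_i,\kappa_i\in\mathbb N_0^m$, $\omega_i\in\mathbb N_0^m\cup\{\infty\}$ such that $|J_i|\asymp t^{\delta_i+\kappa_i}$ and one of the following holds.

- $J_i$ is *long*: $\kappa_i=0$, the interval lies on a fixed side of $p_i$, and its endpoints have distances $\asymp t^{\delta_i}$ and $\asymp t^{\delta_i+\omega_i}$ from $p_i$. Here $\omega_i=\infty$ means that $p_i$ is an endpoint.
- $J_i$ is *short*: $\delta_i\ne0$, $\kappa_i\ne0$, $\omega_i=0$, and $\alpha_i=p_i+t^{\delta_i}g_i(t)$ with $g_i\in\mathcal O_m$ and $g_i(0)\ne0$.

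The family is *ordered* if the support of each finite exponent vector is empty or of the form $\{j,\dots,m\}$.

**Proposition 3.3.** *Every interval family splits into finitely many pieces, each of which is pierced by one point or is an ordered monomial family.*

*Proof.* Call $i$ attached if some $p_i$ satisfies $\operatorname{dist}(p_i,J_i)=O(|J_i|)$ on $A$. Pieces inherit this property. We use induction on the number of unattached indices.

Apply Lemma 3.1 to $\rho$, to all $\alpha_i$ and $\beta_i-\alpha_i$, and to $\alpha_i-p_i$ and $\beta_i-p_i$ for attached $i$. On each piece we have $\rho\asymp t^a$ and $|J_i|\asymp t^{\lambda_i}$. For attached $i$, the signs of $\alpha_i-p_i$ and $\beta_i-p_i$ are constant. So either $p_i$ pierces the whole piece, or $J_i$ is long with $\delta_i=\lambda_i$.

For unattached $i$ put $p_i=\alpha_i(0)$. If $\alpha_i$ is constant, then $i$ is attached on this piece, and induction applies. Otherwise let $C_i$ be the set of componentwise minimal exponents in the series of $\alpha_i-p_i$. It is finite by Dickson's lemma, and $0\notin C_i$. Cover $\mathbb R_+^m$ by finitely many full-dimensional rational simplicial cones on each of which, for every such $i$, the linear forms in $C_i\cup\{\lambda_i\}$ are totally ordered.

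Parametrize one cone by $v=Bv'$, $v'\ge0$, with an invertible nonnegative integer matrix $B$. This monomial substitution preserves $\mathcal O_m$ and long intervals. It acts injectively on exponents by $c\mapsto B^\top c$, and it turns the order on the cone into the componentwise order. In the new coordinates we therefore have $\alpha_i=p_i+t^{\delta_i}g_i$ with $\delta_i\ne0$ and $g_i(0)\ne0$, and $\lambda_i$ is comparable with $\delta_i$. If $\lambda_i\le\delta_i$ for some unattached $i$, then $i$ has become attached, and induction applies. Otherwise all these intervals are short, with $\kappa_i=\lambda_i-\delta_i$.

Finally, split $\mathbb R_+^m$ according to the order of the coordinates. After renumbering, parametrize $v_1\ge\dots\ge v_m$ by $v_j=v_j'+\dots+v_m'$. This preserves long and short intervals and maps $c$ to $(c_1,c_1+c_2,\dots)$, so the resulting family is ordered. □

## 4 The possible orders of growth

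After some estimates for monomial families (Section 4.1), we obtain the orders (1) in Section 4.2 and the orders (2) in Section 4.3. Section 4.4 transfers the results to games.

### 4.1 Upper and lower estimates

Upper bounds will come from two kinds of grids.

**Lemma 4.1.** *In a monomial family the following holds, uniformly in $\zeta,k\in\mathbb R$ and $w,w'\ge1$.*

*(a) A set of $O(e^k)$ points meets all $J_i(v)$ with $\zeta\le\delta_i(v)\le\zeta+1$ and $\kappa_i(v)\le k$.*

*(b) If $J_i$ is long, a set of $O(1+w/w')$ points meets all $J_i(v)$ with $\delta_i(v)\le w$ and $1+\omega_i(v)\ge w'$.*

*Proof.* In (a) there are no such intervals for $k<0$. Otherwise they lie within $O(e^{-\zeta})$ of $p_i$, and their lengths are at least a constant times $e^{-\zeta-k}$. In (b) use the coordinate $-\log|y-p_i|$. There $J_i(v)$ starts at $\delta_i(v)+O(1)$, and its length is at least a constant times $1+\omega_i(v)$. In both cases an equidistant grid suffices. □

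Lower bounds will come from random members which any given point is unlikely to pierce.

**Lemma 4.2.** *For a monomial family there is a constant $C$ with the following property. For each $v\ge0$ there is a random vector $\tilde v\in v+[0,C]^m$ such that, for all $i$ and $y\in\mathbb R$,*

$$\Pr\big(y\in J_i(\tilde v)\big)\le Ce^{-\kappa_i(v)}.$$

*This probability is zero unless $y\ne p_i$ and $-\log|y-p_i|$ lies in the window*

$$W_i(v)=[\delta_i(v)-C,\ \delta_i(v)+\omega_i(v)+C].$$

*Proof.* For long intervals any bounded perturbation works. For short ones let $ts$ denote the componentwise product, and write

$$\alpha_i(ts)=p_i+t^{\delta_i}G_i(t,s),\qquad G_i(t,s)=s^{\delta_i}g_i(ts).$$

Fix $t^0\in[0,1]^m$. The analytic function $G_i(t^0,\cdot)$ is not constant, because $\delta_i\ne0$ and $g_i(0)\ne0$. Hence there is a compact segment in $(0,1)^m$ on which none of these functions, and none of their derivatives along the segment, vanishes. Their absolute values stay bounded away from zero for $t$ near $t^0$. By compactness, finitely many segments serve all $t\in[0,1]^m$ with a common bound, and we assign them to the points $t$ in a measurable way.

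Given $v$, put $t_j=e^{-v_j-C_0}$ with a constant $C_0$. Draw $s$ uniformly from the segment of $t$, and let $\tilde v$ correspond to $ts$. The event $y\in J_i(ts)$ confines $G_i(t,s)$ to an interval of length $O(t^{\kappa_i})$, so it has probability $O(t^{\kappa_i})$. Moreover, $|\alpha_i(ts)-p_i|\asymp t^{\delta_i}$ and $|J_i(ts)|=O(e^{-C_0}t^{\delta_i})$. For large $C_0$, all points of $J_i(ts)$ thus have distance $\asymp t^{\delta_i}$ from $p_i$. □

The level function need not control all coordinates. If $v_1,\dots,v_{j-1}$ are unrestricted, they can make some intervals arbitrarily small. We call $J_i$ *$j$-relevant* if the first $j-1$ entries of $\delta_i+\kappa_i$ vanish.

**Lemma 4.3.** *Assume that for each $j$-relevant interval, $\omega_i$ is finite and its first $j-1$ entries vanish. Let $v\ge0$ be a random vector such that*

$$\mathbb E\big[e^{-\kappa_i(v)}\,\mathbf 1\{\zeta\in W_i(v)\}\big]\le1/M\tag{4}$$

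*for all $j$-relevant $J_i$ and all $\zeta\in\mathbb R$. Then any set $D$ with $|D|\le M/(2Cd)$ fails to pierce some member whose coordinates $j,\dots,m$ exceed those of a value of $v$ by at most $C$.*

*Proof.* Replace $v_1,\dots,v_{j-1}$ by a large number $R$, which does not affect (4), and pass to $\tilde v$. The probability that $D$ meets a relevant interval is at most $Cd|D|/M\le1/2$. Each other interval has $\delta_i(v)\ge R$ or $\kappa_i(v)\ge R$. By Lemma 4.2, the probability that it meets the finite set $D$ tends to zero as $R\to\infty$. □

### 4.2 Families with a relevant long interval

In an ordered family let $\operatorname{ind}c$ be the first index in the support of $c$, with $\operatorname{ind}0=m+1$ and $\operatorname{ind}\infty=0$. Put $u_j=1+v_j+\dots+v_m$ and $u_{m+1}=1$. Every finite exponent vector satisfies

$$u_{\operatorname{ind}c}\le1+c(v)=O(u_{\operatorname{ind}c}).$$

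**Proposition 4.4.** *If an ordered monomial family has a long interval which is $j$-relevant for $j=\operatorname{ind}a$, then $\pi$ has one of the orders (1).*

*Proof.* Let $\pi_j(L)$ be the piercing number of the members with $u_j\le L$. Then $\pi_j(cL)\le\pi(\tau)\le\pi_j(L/c)$ for some $c>0$, so it suffices to find the order of $\pi_j(L)$. For long intervals write $j_i=\operatorname{ind}\delta_i$ and $k_i=\operatorname{ind}\omega_i$.

*Step 1: Unrestricted coordinates.* Suppose that a relevant long interval has $k_i<j$. If $k_i=0$, Lemma 4.1(b) gives $\pi_j=O(1)$. Otherwise it pierces all members with $u_j\le L<u_{k_i}$ by $O(1)$ points. Hence $\pi_{k_i}\le\pi_j\le\pi_{k_i}+O(1)$, and we may replace $j$ by $k_i$. Relevant intervals stay relevant. After finitely many replacements, all relevant long intervals satisfy $k_i\ge j$, so that Lemma 4.3 applies. From now on we only consider relevant intervals.

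*Step 2: The orders $1$ and $L_2$.* If a long interval has $\delta_i=0$, then $\pi_j=O(1)$ by Lemma 4.1(a). Otherwise all $\delta_i$ have a positive last entry. Take $v=(0,\dots,0,B^l)$, where $l$ is uniform among the positive integers with $B^l\le L/2$. If the constant $B$ is large, the windows $W_i(v)$ for different $l$ are disjoint. So Lemma 4.3 gives a lower bound of order $L_2$.

If a long interval has $k_i\le j_i$, then Lemma 4.1(b) pierces each range $2^l\le u_{j_i}\le2^{l+1}$ by $O(1)$ points. In this case $\pi_j\asymp L_2$.

*Step 3: The remaining orders.* Now $j_i<k_i$ holds for all long intervals. Put

$$r_0=j,\qquad r_l=\min\{k_i\mid J_i\text{ long},\ j_i\ge r_{l-1}\}$$

as long as this set is nonempty. We obtain $r_0<\dots<r_h$ with $h\ge1$. If some short interval has $\operatorname{ind}\delta_i\ge r_h$ and $\operatorname{ind}\kappa_i\ge r_h$, put $w=\eta\log L$ with a small constant $\eta>0$. Otherwise put $w=1$. We claim that $\pi_j\asymp M:=(L/w)^{1/h}$.

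For the upper bound, apply Lemma 4.1(b) to an interval defining $r_l$. It pierces all members with $u_{r_{l-1}}\le LM^{1-l}$ and $u_{r_l}\ge LM^{-l}$ by $O(M)$ points. After doing so for $l=1,\dots,h$, only members with $u_{r_h}<w$ are left. For $w=1$ there are none. Otherwise the short interval above has $\delta_i(v),\kappa_i(v)=O(\eta\log L)$ on these members. Lemma 4.1(a) pierces them by $O(L^{O(\eta)}\log L)$ points, which is $O(M)$ for small $\eta$.

For the lower bound, let $\xi$ be uniform in $[1,2]$ and put $v_{r_l-1}=\xi LM^{1-l}$ for $l=1,\dots,h$. In the case $w=\eta\log L$ we have $r_h\le m$, and we also put $v_m=\log L$. All other coordinates are zero. Then $u_{r_l}=O(LM^{-l})$ for $l=0,\dots,h$. Moreover, if $\operatorname{ind}c<r_l$ with $l\geq1$, then $c(v)$ is affine in $\xi$, and both its value and its slope are at least $LM^{1-l}\ge M$.

A long interval satisfies $r_{l-1}\le j_i<r_l$ for some $l$, and then $k_i\ge r_l$. Its window has length $O(LM^{-l})$ and moves with speed at least $LM^{1-l}$. So it contains a given $\zeta$ with probability $O(1/M)$. The same bound holds for a short interval with $\operatorname{ind}\delta_i<r_h$. A short interval with $\operatorname{ind}\kappa_i<r_h$ has $\kappa_i(v)\ge M$. Any other short interval has $\kappa_i(v)\ge v_m=\log L$. In all cases the left-hand side of (4) is $O(1/M)$. Since $u_j=O(L)$, Lemma 4.3 proves the claim. □

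### 4.3 Families whose relevant intervals are short

Consider a monomial family, not necessarily ordered, in which $a$ has support $\{j,\dots,m\}\ne\emptyset$ and all $j$-relevant intervals are short. At least one interval is relevant, since otherwise Lemma 4.3 would contradict the finiteness of $\pi$. In this subsection $i$ runs over the relevant intervals, and $v$ stands for $(v_j,\dots,v_m)$.

The order of $\pi$ is computed by a sequence of linear programs in variables $(v,\mu)$. Their constraints $c$ are given by linear forms $f_c(v,\mu)$ of three types: $-a(v)$ for the *level constraint*, $v_l$ for the *sign constraints*, and $f_i=\kappa_i(v)-\mu$ for the *interval constraints*. Let $T_0$ be the set of all constraints. Let $b^0_c=1$ for the level constraint and $b_c^0=0$ otherwise. For $k=0,1,\dots$ consider

$$LP_k:\qquad\max_{v,\mu}\ \mu\qquad\text{s.t.}\qquad f_c(v,\mu)+b_c^k\ge0,\quad c\in T_k.$$

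Let $q_k$ be its optimal value, and let $T_{k+1}\subseteq T_k$ consist of the constraints which are active at all optimal points. The subspaces

$$V_k=\{v\mid f_c(v,0)=0\text{ for all }c\in T_k\}$$

increase with $k$, starting from $V_0=\{0\}$. If $\delta_i$ vanishes on $V_k$ but not on $V_{k+1}$, put $k(i)=k+1$ and $b_i^{k+1}=1$. All other entries of $b^{k+1}$ are zero. We stop at the first $s$ with $b^{s+1}=0$. It exists because each $i$ is selected at most once. Indices that are never selected get $k(i)=\infty$, and their $\delta_i$ vanish on $V_{s+1}$.

Each program has the feasible point $0$, and $LP_0$ is bounded. By the Goldman–Tucker theorem [9], a solvable linear program has a strictly complementary pair of primal and dual solutions. So $LP_k$ has an optimal point $(z^k,q_k)$ with active set exactly $T_{k+1}$, and multipliers $\lambda_c^k>0$ with

$$\sum_{c\in T_{k+1}}\lambda_c^kf_c(v,\mu)=-\mu\qquad\text{for all }(v,\mu).\tag{5}$$

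In particular $LP_{k+1}$ is bounded, and the construction is well defined. For $\mu=0$, identity (5) turns lower bounds on the values $f_c(z,0)$ into upper bounds. This gives

$$\operatorname{dist}(z,V_{k+1})=O\Big(\max_{c\in T_{k+1}}\big(-f_c(z,0)\big)\Big)\qquad\text{for all }z.\tag{6}$$

**Proposition 4.5.** *In this situation $\pi(\tau)\asymp M:=\tau^{-q_0}L_1^{q_1}\cdots L_s^{q_s}$, and $M$ is of the form (2).*

*Proof.* The values $q_k$ are rational and nonnegative. Since all $\kappa_i$ are nonzero and nonnegative, $q_0>0$. Comparing the coefficients of $\mu$ in (5) shows that the multipliers $\lambda_i^s$ of the interval constraints sum to one. Evaluating (5) for $LP_s$ at $(z^k,q_k)$ gives $q_k=\sum_c\lambda_c^sb_c^k$. Hence $q_1+\dots+q_s\le1$.

Put

$$(v^*,\mu^*,b)=\sum_{k=0}^sL_{k+1}\,(z^k,q_k,b^k).$$

Then $e^{\mu^*}=M$. We have $e^{b_i}=L_{k(i)}$ if $k(i)$ is finite, and $b_i=0$ otherwise. The slacks $\sigma_c=f_c(v^*,\mu^*)+b_c$ satisfy

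$$\sigma_c\asymp L_{k+1}\quad(c\in T_k\setminus T_{k+1}),\qquad\sigma_c=0\quad(c\in T_{s+1}).\tag{7}$$

*Lower bound.* For $l=1,\dots,s$ choose $w^l\in V_l$ such that $\delta_i(w^l)\ne0$ for all $i$ with $k(i)=l$. Let

$$v=v^*+\xi\sum_{l=1}^sL_lw^l$$

with $\xi$ uniform in $[0,\eta]$. For $c\in T_k$ we have $f_c(w^l,0)=0$ whenever $l\le k$. So the perturbation changes $\sigma_c$ by $O(\eta L_{k+1})$, and it does not change it for $c\in T_{s+1}$. By (7), all slacks stay nonnegative if the constant $\eta$ is small. This means $v\ge0$, $a(v)\le L$ and $e^{-\kappa_i(v)}\le e^{b_i}/M$.

For finite $k(i)$, the function $\delta_i(v)$ is affine in $\xi$ with absolute slope $\asymp L_{k(i)}$. Hence $\Pr(\zeta\in W_i(v))=O(e^{-b_i})$, which is trivially true for $k(i)=\infty$ as well. Lemma 4.3 gives the lower bound.

*Upper bound.* It suffices to pierce the members with $a(v)\le L$. Write $z=v-v^*$. We show successively for $k=0,\dots,s+1$ that, after placing $O(M)$ points, all unpierced members satisfy

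$$\operatorname{dist}(z,V_k)=O(L_{k+1}).\tag{8}$$

For $k=0$ no points are needed. Assume (8) up to some $k\le s$, and put $l_i=\min\{k(i),k+1\}$. Since $\delta_i$ vanishes on $V_{l_i-1}$, the unpierced members satisfy $|\delta_i(z)|=O(L_{l_i})$. By Lemma 4.1(a), those with $\kappa_i(v)\le\mu^*+1-L_{l_i+1}$ are pierced by $O(L_{l_i})\cdot O(M/L_{l_i})$ points. We do this for every $i$. The remaining members satisfy

$$f_i(v,\mu^*)+b_i>1\quad\text{if }k(i)\le k+1,\tag{9}$$

and $f_c(v,\mu^*)+b_c\ge-L_{k+2}$ for all constraints $c$. For $c\in T_{k+1}$, subtracting $\sigma_c$ and using (7) gives $f_c(z,0)\ge-O(L_{k+2})$. Now (6) yields (8) for $k+1$.

It remains to use the intervals with $k(i)=\infty$. Fix a small $\eta>0$. By Lemma 4.1(a) and a geometric series, $O(M)$ points pierce all members with $\kappa_i(v)\le\mu^*+1-\eta|\delta_i(z)|$ for such an $i$.

Suppose that a member is still unpierced, and let $\Delta=\operatorname{dist}(z,V_{s+1})$. For $k(i)=\infty$ we have $|\delta_i(z)|=O(\Delta)$. Together with (7) and (9), this shows $f_i(z,0)>1-O(\eta\Delta)$ for all interval constraints in $T_{s+1}$. The other constraints in $T_{s+1}$ satisfy $f_c(z,0)\ge0$. So (6) gives $\Delta=O(\eta\Delta)$ with a constant independent of $\eta$, and hence $\Delta=0$. But then $0=f_i(z,0)>1$ for every interval constraint in $T_{s+1}$, and by (5) there is at least one. This is a contradiction. □

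### 4.4 The classification

We can now prove the main result. Its assumption on the objective functions includes the analytic case.

**Theorem 4.6.** *Let all strategy sets be compact intervals, let all objective functions be continuous and subanalytic, and fix $\varepsilon\ge0$ with $E_\varepsilon\ne\Omega$. Then $I(\tau)$ has one of the orders (1), (2) as $\tau\to0$. The same holds for the piercing number of every interval family.*

*Proof.* By Proposition 3.3, the assertion on interval families reduces to ordered monomial families. If $a=0$, then $\pi$ is eventually constant. Otherwise Proposition 4.4 or Proposition 4.5 applies.

For a game with $E_\varepsilon=\emptyset$, the number $I$ is constant. Otherwise translate the intervals $\Omega_\nu$ so that they are pairwise disjoint. Let $A$ be the set of points outside $E_\varepsilon$ which are not refuted by the endpoints of the $\Omega_\nu$. For $x\in A$, the set $\bigcup_\nu U_\nu(x)$ is nonempty and open in $\mathbb R$. It has at most $d$ components, with $d$ independent of $x$. List them from left to right as $J_1(x),\dots,J_d(x)$, repeating the last one if necessary. With $\rho(x)=\operatorname{dist}(x,E_\varepsilon)$ we obtain an interval family, and $\pi(\tau)\le I(\tau)\le\pi(\tau)+2N$. □

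No entry can be removed from the list.

**Theorem 4.7.** *Each function in (1), (2) is the order of $I(\tau)$, with $\varepsilon=0$, for some game with one-dimensional strategy sets and polynomial objective functions.*

*Proof.* We first realize each order by a monomial family with polynomial endpoints in $[0,2]$ and $\rho=t^a$, where all entries of $a$ are positive. Then we turn the family into a game.

*Step 1: The orders (1).* For $m=1$ and $\rho=t$, the intervals $(0,t)$ and $(t^2,2t)$ give $1$ and $L_2$, respectively. For general $m$ put $P_l=t_l\cdots t_m$, $P_{m+1}=1$ and $\rho=P_1$, and take

$$J_l=(P_lP_{l+1},\,2P_l),\qquad l=1,\dots,h.$$

In Step 3 of the proof of Proposition 4.4 this gives $r_l=l+1$. With $m=h$ we obtain $L^{1/h}$. With $m=h+1$ and the additional short interval $(t_m,t_m+t_m^2)$ we obtain $(L/L_2)^{1/h}$.

*Step 2: The orders (2).* We may assume $q_s>0$. For $1\le k\le g\le s+1$ define

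$$\gamma_{gk}=q_k\quad(k<g),\qquad\gamma_{gg}=1-q_1-\dots-q_{g-1}.$$

Keep the pairs $(g,k)$ with $\gamma_{gk}>0$, and call those with first entry $g$ the group $g$. The pairs $(g,g)$ with $g\le s$ are kept. The coordinates of $v$ are $v_0,w_1,\dots,w_s$ and one $y_{gk}$ for each kept pair. Let $a(v)$ be the sum of all coordinates, put $w_{s+1}=0$, and define

$$\delta_{gk}=a+w_k,\qquad\kappa_{gk}=q_0\Big(a-\sum_{l>g}w_l+y_{gk}-\sum_l\gamma_{gl}y_{gl}\Big).$$

These forms are nonzero and have nonnegative rational coefficients. Rescaling $v$ makes the coefficients integers without changing the values of the linear programs. We use the short intervals $(t^{\delta_{gk}},\,t^{\delta_{gk}}+t^{\delta_{gk}+\kappa_{gk}})$.

The $\gamma$-weighted mean of the forms $\kappa_{gk}$ in group $g$ is $q_0(a-\sum_{l>g}w_l)$. So $LP_0$ has the value $q_0$. Its optimal points are those with $a=1$, $w_2=\dots=w_s=0$ and $y_{gk}$ independent of $k$. If $s\ge1$, this proves the following statement for $k=1$: the set $T_k$ consists of the level constraint, the sign constraints of the $w_l$ with $l>k$, and the groups $g\ge k$.

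Assume the statement up to some $k\le s$. Then $b^k$ selects exactly the kept pairs $(g,k)$. In $LP_k$ the variables $v_0$ and $y_{gl}$ are free. Hence, for given $a$, $w$ and $\mu$, the constraints of a group $g\ge k$ can be satisfied if and only if

$$\mu\le\gamma_{gk}+q_0\Big(a-\sum_{l>g}w_l\Big).$$

They can all be made inactive if this inequality is strict, and they are all active if it is an equation. Since $a\le0$ and $w_l\ge0$ for $l>k$, the optimal value is $\min\{\gamma_{kk},q_k\}=q_k$. At optimal points we have $a=0$ and $w_l=0$ for $l>k+1$, and the groups $g>k$ are active. If $k<s$, then $\gamma_{kk}>q_k$, so there are optimal points with $w_{k+1}>0$ at which group $k$ is inactive. This proves the statement for $k+1$.

Finally, the level constraint lies in $T_{s+1}$. So $\delta_{s+1,s+1}=a$ vanishes on $V_{s+1}$, and $b^{s+1}=0$. Proposition 4.5 gives the desired order.

*Step 3: The game.* Given one of these families, introduce scalar players

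$$w_0,w_1,\dots,w_m,w_1',\dots,w_m',z_1,z_2\in[0,1],\qquad x_1,\dots,x_d\in[-1,2].$$

With $w=(w_1,\dots,w_m)$ and $|a|=\sum_ja_j$, put

$$G=\sum_{j=1}^m(w_j+w_j'-w_0)^2+\big(w_0^{|a|+1}-w^a\big)^2+\sum_{i=1}^d(x_i+1)^2.$$

The players $w_0,w_j,w_j'$ have the objective function zero. The players $z_1$ and $z_2$ minimize $G\cdot(z_1-z_2)^2$ and $-G\cdot(z_1-z_2)^2$, respectively. Player $x_i$ minimizes

$$w_0^K(x_i+1)^2\big(x_i-\alpha_i(w/w_0)\big)\big(x_i-\beta_i(w/w_0)\big),$$

where $K$ is so large that this is a polynomial divisible by $w_0$.

Five incumbents refute all points with $G>0$. If $|z_1-z_2|\ge1/2$, then $z_1$ gains by moving to one of $0,1/2,1$. Otherwise $z_2$ gains by moving to $0$ or $1$.

The points with $G=0=w_0$ are equilibria. At a point with $G=0<w_0$ we have $t:=w/w_0\in(0,1]^m$ and $w_0=t^a$, and every $t$ occurs in this way. There the improving deviations of player $x_i$ form exactly the interval $J_i(t)$, and no other player can improve. The distance of such a point from $E_0$ is $\asymp w_0=\rho(t)$. Hence $I(\tau)\asymp\pi(\tau)$. □

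## 5 Regular equilibria

In this section $\varepsilon=0$, the dimensions $n_\nu$ are arbitrary, and the objective functions are twice continuously differentiable. We show that most of the orders above require some degeneracy.

### 5.1 A second order criterion

**Definition 5.1.** An equilibrium $\bar x$ is *regular* if it lies in the interior of $\Omega$, each $\bar x^\nu$ is the unique best response to $\bar x^{-\nu}$, each Hessian $H_\nu=\nabla^2_{x^\nu x^\nu}\theta_\nu(\bar x)$ is positive definite, and the Jacobian of $(\nabla_{x^\nu}\theta_\nu)_{\nu=1}^N$ at $\bar x$ is nonsingular.

If all equilibria are regular, there are finitely many, and a fixed list refutes all points outside given neighborhoods of them. So we may work near one equilibrium, which we move to the origin. Put

$$Y_\nu(x)=\{y\in\Omega_\nu\mid\theta_\nu(y,x^{-\nu})\le\theta_\nu(x)\},\quad r_\nu(x)=\operatorname{dist}(0,Y_\nu(x)),\quad R_\nu(x)=c_0\|\nabla_{x^\nu}\theta_\nu(x)\|.$$

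We have $r_\nu(x)\le\|x\|$ and $R_\nu(x)=O(\|x\|)$. By nonsingularity we can choose $c_0$ such that $\max_\nu R_\nu(x)\ge2\|x\|$ near $0$.

**Lemma 5.2.** *Near the regular equilibrium $0$ the following holds.*

*(a) The function $r_\nu$ is continuous. The set $U_\nu(x)$ is nonempty if and only if $R_\nu(x)>0$, and the norms of its points lie between $r_\nu(x)$ and $r_\nu(x)+O(R_\nu(x))$.*

*(b) There is a finite set $\Gamma_\nu\subset\mathbb R^{n_\nu}$ such that $\varrho\Gamma_\nu$ meets $U_\nu(x)$ whenever $\varrho>0$ and $r_\nu(x)\le\varrho\le R_\nu(x)$.*

*Proof.* By uniqueness of the best response, $Y_\nu(x)$ shrinks to $\{0\}$ as $x\to0$. So it lies well inside a fixed ball on which the Hessian of $f=\theta_\nu(\cdot,x^{-\nu})$ has its eigenvalues between two positive constants. With the minimal point $y^*$ of $f$, we have on this ball

$$\|\nabla f(y)\|^2\asymp f(y)-f(y^*)\asymp\|y-y^*\|^2.$$

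Thus $Y_\nu(x)$ has diameter $O(R_\nu(x))$, and $\|\nabla f\|\asymp R_\nu(x)$ on $Y_\nu(x)\setminus U_\nu(x)$. This gives the assertions on $U_\nu(x)$. The function $r_\nu$ is lower semicontinuous because $Y_\nu$ has a closed graph. It is upper semicontinuous because $Y_\nu(x)$ equals $\{x^\nu\}$ or the closure of $U_\nu(x)$, and $y\in U_\nu(x)$ is an open condition on $x$.

For (b) we include $0$ in $\Gamma_\nu$, so we may assume $0\notin U_\nu(x)$. Then the point $y$ of $Y_\nu(x)$ nearest to $0$ is not in $U_\nu(x)$. By the quadratic upper estimate for $f$ at $y$, the set $U_\nu(x)$ contains an open ball of radius $cR_\nu(x)$ with $y$ on its boundary, where $0<c\le1$ is a constant. Hence it contains a ball of radius $c\varrho$ within distance $3\varrho$ of the origin. Choose $\Gamma_\nu$ to meet every open ball of radius $c$ within distance $3$ of the origin. □

Whether the equilibrium is itself a good incumbent depends on the quadratic forms

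$$Q_\nu(z)=\tfrac12(z^\nu)^\top H_\nu z^\nu+(z^\nu)^\top\nabla^2_{x^\nu x^{-\nu}}\theta_\nu(\bar x)\,z^{-\nu}.$$

**Proposition 5.3.** *If all equilibria are regular, then $I(\tau)=O(L)$. Moreover:*

*(a) If at each equilibrium $\max_\nu Q_\nu(z)>0$ for all $z\ne0$, then $I(\tau)=O(1)$.*

*(b) If at some equilibrium $\max_\nu Q_\nu(z)<0$ for some $z$, then $I(\tau)\asymp L$.*

*Proof.* For some $\nu$, the interval $[r_\nu(x),R_\nu(x)]$ contains $[\|x\|,2\|x\|]$. So Lemma 5.2(b), with $O(L)$ powers of two as values of $\varrho$, gives the first bound. Taylor's formula yields

$$\theta_\nu(z)-\theta_\nu(0,z^{-\nu})=Q_\nu(z)+o(\|z\|^2).$$

In case (a), the incumbents $0\in\Omega_\nu$ therefore refute a punctured neighborhood of the origin.

In case (b), we have $\theta_\nu(ty,tz^{-\nu})-\theta_\nu(tz)=t^2(Q_\nu(y,z^{-\nu})-Q_\nu(z))+o(t^2)$. For small $t>0$ this is positive for all $y$ in a fixed neighborhood of $0$. By Lemma 5.2(a), all points of all $U_\nu(tz)$ thus have norm $\asymp t$. For a large constant $B$, no incumbent refutes two of the points $B^{-l}z$. This gives a lower bound of order $L$. □

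For one-dimensional strategy sets, the condition in (a) holds if and only if the Jacobian with its diagonal halved has only positive principal minors [8]. Consider two such players whose best responses have slopes $s_1,s_2$ at the equilibrium. Then the condition reads $s_1s_2<1/4$. If $s_1s_2>1/4$, then (b) holds with $z=(\sqrt{|s_1|},\operatorname{sgn}(s_1)\sqrt{|s_2|})$.

### 5.2 Three orders of growth

For analytic data, the borderline cases contribute only one further order.

**Theorem 5.4.** *Let $\varepsilon=0$, let the objective functions be analytic near $\Omega$, and let all equilibria be regular. Then $I(\tau)$ has the order $1$, $L_2$ or $L_1$.*

*Proof.* Near the equilibrium $0$ consider the subanalytic function

$$\psi(x)=\min\{r_\nu(x)/R_\nu(x)\mid R_\nu(x)>0\},\qquad x\ne0.$$

Suppose first that $\psi$ vanishes on a punctured closed ball around $0$. Let $X$ be the compact set of points of this ball with $\|x\|\ge\tau$ which have not yet been refuted. Put $Z(x)=\{\nu\mid r_\nu(x)=0\}$, and consider the sets $Z$ of largest cardinality which occur on $X$. For each of them, $\{x\in X\mid Z(x)=Z\}$ is compact, and $\max_{\nu\in Z}R_\nu$ has a positive minimum on it. By Lemma 5.2(b), the sets $\varrho\Gamma_\nu$ for one small $\varrho$ refute all these points. This lowers the largest cardinality, so after at most $N$ rounds nothing is left. The order is $1$.

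Otherwise there is a subanalytic curve with $\|x(t)\|=t$ and $\psi(x(t))>0$ for small $t>0$. For each $\nu$, either $U_\nu(x(t))$ is empty for small $t$, or $r_\nu(x(t))\asymp t^{e_\nu}$ with $e_\nu\ge1$. If $\psi(x)$ does not tend to zero as $x\to0$, we can keep $\psi$ bounded away from zero along the curve. Then all points of $U_\nu(x(t))$ have norm $\asymp t^{e_\nu}$. The parameters $t=B^{-l}$ with large $B$ give a lower bound of order $L$, which matches Proposition 5.3.

In the remaining case we have $\psi(x)\to0$. The norms of the points of $U_\nu(x(t))$ lie between constant multiples of $t^{e_\nu}$ and $t$. For large $B$, the parameters $t=\exp(-B^l)$ therefore require different incumbents. This gives a lower bound of order $L_2$.

For the upper bound, subanalyticity gives a rational $\gamma>0$ with $\psi(x)<\|x\|^\gamma$ near $0$. So the continuous subanalytic function $\max_\nu(\|x\|^\gamma R_\nu(x)-r_\nu(x))$ is positive for small $x\ne0$. Its minimum over each small sphere is positive, and hence it is at least $\|x\|^K$ for some $K$. A maximizing $\nu$ satisfies

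$$R_\nu(x)\ge\|x\|^K,\qquad r_\nu(x)\le\|x\|^\gamma R_\nu(x)\le R_\nu(x)^{1+\gamma/K}.$$

For $\|x\|\ge\tau$, the interval $[r_\nu(x),R_\nu(x)]$ thus contains a number $\exp(-(1+\gamma/K)^l)$ with an integer $0\le l=O(L_2)$. Lemma 5.2(b) completes the proof. □

## 6 Illustrative examples

The games from Theorem 4.7 use many auxiliary players. Here we look at small player-convex games with $\varepsilon=0$. In particular, all three orders in Theorem 5.4 occur.

### 6.1 Two test problems from the literature

In [12, Section 6.1] both players minimize $(x^1+x^2)^2/4+(x^1-x^2)^2/9$. Both best responses have slope $-5/13$. Since $25/169<1/4$, the incumbent number is bounded.

In [12, Section 6.2] both best responses are $\min\{(x-4)^2+2,\,10\}$ on $[0,10]$. The four interior equilibria are regular, with slope products $4$, $16$, $-4$ and $-4$. Near the fifth equilibrium $(10,10)$, the incumbent $10$ for both players suffices. The local arguments of Proposition 5.3 give $I(\tau)\asymp\log(1/\tau)$.

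### 6.2 A two-player game at the threshold

From here on we number the players by subscripts. On $[-\frac12,\frac12]^2$ let

$$\theta_1=x_1(x_1-x_2-\phi(x_2)),\qquad\theta_2=x_2(x_2-x_1-\phi(x_1)),$$

where $\phi(t)$ is $0$, $t^3$ or $t/2$. The origin is the only equilibrium, and it is regular. A player whose variable has the largest absolute value $t>0$ gains, up to sign, by every deviation in $(\phi(t),t)$. At the point $(t,t)$ these are the only improving deviations. So the three choices of $\phi$ give the orders $1$, $L_2$ and $L_1$. The first two games have the same second derivatives at the origin, with slope product $1/4$.

### 6.3 A four-player game

On $[0,\frac12]^4$ let $\phi(s)$ be $s/2$ or $s-s^2$, and let

$$\begin{aligned}\theta_1&=x_1(x_1-x_2-x_2x_3),&\theta_3&=(x_1+x_2)\,x_3\,(x_3-x_4-\phi(x_4)),\\ \theta_2&=x_2(x_2-x_1-x_1x_3),&\theta_4&=(x_1+x_2)\,x_4\,(x_4-x_3-\phi(x_3)).\end{aligned}$$

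Put $t=\max\{x_1,x_2\}$ and $s=\max\{x_3,x_4\}$. The equilibria are the points with $t=0$. For $t>0$, one of the first two players gains on $(ts,t)$, and one of the last two gains on $(\phi(s),s)$. At $(t,t,s,s)$ there are no other improving deviations.

Let $\phi(s)=s/2$. A geometric grid with ratio $2/3$ for players 3 and 4 handles $s\ge e^{-\sqrt L}$. A geometric grid with ratio $e^{-\sqrt L}$ for players 1 and 2 handles the rest. Conversely, the points with $t=2^{-k^2}$ and $s=2^{-k}$ require different incumbents. Hence this cubic game has

$$I(\tau)\asymp\sqrt{\log(1/\tau)}.$$

Let $\phi(s)=s-s^2$. An equidistant grid of mesh $L^{-1/2}/2$ handles $s\ge L^{-1/4}$, and a geometric grid with ratio $L^{-1/4}$ handles the rest. The points with $s_k=1/(2k)$ and $t_k=s_1\cdots s_{k-1}/2$ require different incumbents. Hence

$$I(\tau)\asymp\frac{\log(1/\tau)}{\log\log(1/\tau)}.$$

## 7 Conclusions

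We have determined all orders of growth of the shortest incumbent list for subanalytic games with one-dimensional strategy sets, and for the exact equilibria of regular analytic games in any dimension. By Proposition 2.2, the lower bounds apply to every method based on the discarding test (3), whatever its bounding procedures and selection rules.

Some questions remain. The incumbent number counts deviations rather than boxes or running time, and our shortest lists are built from knowledge of the equilibrium set. We do not know how closely an adaptive method can approach $I(\tau)$ without this knowledge. The classification for degenerate games with higher-dimensional strategy sets is also open, since Section 3 relies on the improving deviations forming intervals.
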